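# Downtime as a Message: Stability Limits of Remote Estimation over Wearing Channels With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that chooses when to use a wearing channel, and when to renew it, can let these choices depend on its measurements. If the receiver notices some of them, the schedule becomes a second message. We determine which linear Gaussian systems, of any dimension, can then be estimated with bounded mean-square error. We assume packets of unlimited precision, renewals of fixed length that fully restore the channel, and error-free observation of a fixed function of each action. The wear may be random and unobserved. The channel matters only through a convex region of pairs $(r,E)$, the information rate of the schedule and its outage exponent. With acknowledgments, a mode with growth exponent $a$ requires rate $(a-E/2)^+$, and the resulting condition is necessary and sufficient. Without them, it requires the full rate $a$ if $a>E/2$ and none if $a<E/2$; this condition is exact except on its boundary. Feedback gains at most a factor of two in the exponents, and this factor is sharp. We also obtain the exact limit of age-based scheduling, which corrects a sufficient condition of Luo et al.

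## I. Introduction

### A. Motivation and Contributions

Tracking an unstable process across a lossy link requires long outages to be rare. When packets arrive independently with probability $\theta$ and carry the sensor's local estimate, the classical requirement is $\rho^2(A)(1-\theta)<1$, where $\rho(A)$ is the spectral radius of the system matrix [2], [3].

Luo, Stamatakis, Simeone, and Pappas [1] posed the tracking problem for a *wearing channel*. Such a channel loses reliability through age and use, and it can be renewed at the price of a period of downtime. They asked when the sensor should transmit and when it should renew. Their policies are driven by the age of information and the age of channel (AoC).

A renewal, however, is a physical event. A device is replaced, or a link is taken down and set up again, and the receiver may well notice. If the moment of renewal depends on the measurements, it informs the receiver even while every packet is being lost. The two uses of the schedule compete: a well-chosen maintenance cycle makes outages rare, but a fixed cycle conveys nothing.

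This paper finds the stability limit over all causal policies, for ideal packets, perfect renewals, and noiseless partial observation of the actions. Let $a_i$ be the logarithms of the moduli of the unstable eigenvalues. Let $\mathcal R$ be the set of pairs $(r,E)$ such that the schedule can carry $r$ nats per slot while an outage of $n$ slots has probability about $e^{-nE}$ or less. Apart from boundary cases, the system can be stabilized exactly when some $(r,E)\in\mathcal R$ satisfies

$$
\sum_i (a_i-E/2)^+\le r\quad\text{(with feedback)},\qquad\qquad \sum_{i:\,a_i>E/2}a_i\le r\quad\text{(without feedback)}.
$$

With feedback, packets and timing share the work of tracking each mode (Theorem 1, which also settles the boundary). Without feedback, each mode must be carried entirely by one or the other (Theorem 2).

The theorems have three consequences.

- Age-based policies have an explicit stability threshold. It shows that the sufficient condition in [1, Lemma 3] is incorrect.
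- Feedback is worth at most a factor of two in the exponents $a_i$. Visible renewals can be worth an unbounded factor.
- The numerical example of [1], at decay rate $0.05$, is unstable under every age-based policy. If the receiver sees only the renewals, it can be stabilized with acknowledgments but not without them.

### B. Related Work

Stability conditions for measurement-independent transmissions are known for independent and Markov losses [2]–[4]. Use-dependent losses appear in [5]. Work on measurement-dependent scheduling has concentrated on the structure of policies and estimators [5]–[9]. In [8], for instance, the receiver cannot tell silence from loss, which is our hidden case. Gao, Akyol, and Başar [10] showed that a visible choice between channels can itself signal information about the source.

Timing information is also known to reduce the data rate needed for control [11]–[13]. Khojasteh, Franceschetti, and Ranade [14] treat a scalar, undisturbed plant over a pure timing channel with random delay. They list mixed timing and payload strategies, vector systems, and disturbances as open directions. We address all three, in a different model where the timing is exact and the payload is unreliable.

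Several of our tools are borrowed. Counting schedules with a generating function goes back to Shannon [15]. Our quantizer is a variant of that of Nair and Evans [16]. For a fixed timing code, our scheme with feedback operates over a random-rate link of the kind analyzed in [17]. The connection between moment stability and reliability is due to Sahai and Mitter [18]. The converse without feedback chains decoders that are each given the true past, an idea of Pinsker [19] developed by Sahai [20]. We combine it with an energy-increment argument, of the type used in regularity lemmas, because the sensor can vary the outage exponent with time and with its data.

## II. System Model and Problem Formulation

### A. System Setup

*1) Process:* The state and the measurement obey

$$
x[k+1]=Ax[k]+w[k],\qquad y[k]=Cx[k]+v[k],
$$

with $x[k]\in\mathbb R^l$. The initial state and the two i.i.d. noise sequences are Gaussian, zero-mean, and mutually independent, and $w[k]$ has covariance $Q$. As in [1], $(A,C)$ is observable and $(A,\sqrt Q)$ is controllable.

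We assume $\rho(A)>1$. Order the eigenvalues $\lambda_i$ by decreasing modulus, with multiplicity. Put $a_i=\ln\max\{1,|\lambda_i|\}$ and $a_{l+1}=0$, and let $d$ be the number of positive $a_i$. Define $H(j)=a_1+\dots+a_j$ for $j=0,\dots,d$, and extend $H$ to $[0,d]$ by linear interpolation. The function $H$ is concave.

*2) Wearing channel:* In slot $k$ the sensor is idle ($u[k]=0$), transmits ($u[k]=1$), or is renewing the channel ($u[k]=2$). A renewal lasts $\delta_R$ slots. A *schedule* is therefore a concatenation of the words $\mathtt 0$, $\mathtt 1$, and $\mathtt 2^{\delta_R}$, where the power denotes repetition.

Let $\eta[k]=1$ if a packet is delivered in slot $k$, and $\eta[k]=0$ otherwise. Let $h[k]$ list the actions and outcomes since the last renewal, or since time $0$. Conditionally on all earlier outcomes and on all randomness outside the channel, a transmission succeeds with probability $\theta(h[k])$. For $u\in\{0,1\}^m$, let $p(u\mid h)$ be the probability that no packet is delivered when $u$ is played after the history $h$.

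**Assumption 1 (A fresh channel is best).** We have $0<\theta(\emptyset)<1$, and $p(u\mid h)\ge p(u\mid\emptyset)$ for all $u$ and $h$.

In the *AoC channel* of [1], the success probability is a nonincreasing function $\vartheta(\tau)$. The age $\tau$ equals $1$ after a renewal, grows by $1$ in an idle slot, and grows by $\tau_D$ with each transmission. Assumption 1 holds when $0<\vartheta(1)<1$. It still holds if the increments of $\tau$ are independent, nonnegative, unobserved random variables whose law depends on the action. In that case $\theta(h)$ is the conditional mean of $\vartheta(\tau)$.

*3) Sensor:* A deterministic set $\mathcal T$ of *feedback slots* is given. At the start of each slot in $\mathcal T$, the sensor learns all earlier outcomes. Feedback is *regular* if, for some $g$, any $g$ consecutive slots include one from $\mathcal T$. The acknowledgments of [1] are the case $g=1$. Feedback is *sparse* if $\mathcal T$ has density zero, which includes $\mathcal T=\emptyset$.

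The action and the packet in slot $k$ are arbitrary measurable functions of $y[0],\dots,y[k]$, the feedback so far, and an independent random seed shared with the receiver. Packets have unlimited precision, as in [1].

*4) Receiver:* In each slot the receiver observes $\eta[k]$, the packet if it is delivered, and a *label* $\sigma(u[k])$. Here $\sigma$ is any fixed function on $\{0,1,2\}$. The main cases are:

- *hidden schedule:* $\sigma$ is constant;
- *visible renewals:* $\sigma(u)=\mathbf 1\{u=2\}$;
- *visible attempts:* $\sigma(u)=\mathbf 1\{u=1\}$;
- *visible schedule:* $\sigma(u)=u$.

The estimate $x^{\mathrm e}[k]$ is any measurable function of the seed and the observations before slot $k$. The error is $\tilde x[k]=x[k]-x^{\mathrm e}[k]$.

### B. Problem Formulation

**Definition 1.** The system is *stabilizable* if some sensor policy and some estimator achieve

$$
\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\tilde x[k]\|^2<\infty .
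$$

This agrees with finiteness of the average cost in [1], since the energy costs there are bounded and $T$ decision epochs occupy between $T$ and $\delta_RT$ slots. Our constructions achieve the stronger property $\sup_k\mathbb E\|\tilde x[k]\|^2<\infty$.

We call a policy *age-based* if its actions do not depend on the measurements. This class contains all policies of [1].

## III. Main Results

### A. The Rate–Outage Region

For $u\in\{0,1\}^m$, define the *exposure* $S(u)=-\ln p(u\mid\emptyset)$. For a word over $\{0,1,2\}$, let $S(u)$ be the sum of the exposures of its maximal runs of non-renewal slots. By Assumption 1, playing $u$ delivers no packet with probability at least $e^{-S(u)}$, whatever the past. Equality holds if $u$ begins with a renewal.

Let $\mathcal U_n$ be the set of words that occur in $n$ consecutive slots of some schedule, and let $\mathcal Z_n=\sigma(\mathcal U_n)$ be the set of their label words. For $\beta\ge0$, define

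$$
\bar S(z)=\max_{u\in\mathcal U_n:\ \sigma(u)=z}S(u),\qquad Z_n(\beta)=\sum_{z\in\mathcal Z_n}e^{\beta\bar S(z)},\qquad \Lambda(\beta)=\lim_{n\to\infty}\frac{\ln Z_n(\beta)}{n}.
$$

The *rate–outage region* is

$$
\mathcal R=\{(r,E)\in\mathbb R_+^2:\ r+\beta E\le\Lambda(\beta)\ \text{ for all }\beta\ge0\}.
$$

A *timing code* of length $N$ is a set of $M\ge1$ schedules of length $N$ that begin with a renewal and have distinct label words. Its rate is $(\ln M)/N$. Its exponent is the smallest value of $S(u)/N$ among its words.

**Lemma 1.** The limit $\Lambda$ exists, and the following hold.

1. For $n\ge\delta_R$, we have $e^{n\Lambda(\beta)}\le Z_n(\beta)\le e^{(n+3\delta_R)\Lambda(\beta)}$.
2. The region $\mathcal R$ is compact and convex, and $\Lambda(\beta)=\max_{(r,E)\in\mathcal R}(r+\beta E)$.
3. For $(r,E)\in\mathcal R$ and $\varepsilon>0$, there are arbitrarily long timing codes with rate at least $(r-\varepsilon)^+$ and exponent at least $E-\varepsilon$. Their words can be taken to end with any prescribed number of idle slots.

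To evaluate $\Lambda$, put

$$
S_m=\max_{u\in\{0,1\}^m}S(u),\qquad E^*=\sup_{m\ge1}\frac{S_m}{m+\delta_R}.
$$

**Proposition 1.**

1. We have $\beta E^*\le\Lambda(\beta)\le\Lambda(0)+\beta E^*$. Hence $\mathcal R$ contains $(\Lambda(0),0)$ and $(0,E^*)$, and it lies in $[0,\Lambda(0)]\times[0,E^*]$. For a hidden schedule, $\Lambda(\beta)=\beta E^*$.
2. With visible renewals, $\Lambda(\beta)$ is the unique solution $\Lambda$ of
$$
\sum_{m\ge0}e^{\beta S_m}\,e^{-(m+\delta_R)\Lambda}=1. \tag{1}
$$
With a visible schedule, the same holds with $e^{\beta S_m}$ replaced by $\sum_{u\in\{0,1\}^m}e^{\beta S(u)}$.
3. For every $\sigma$ and every $\beta>0$, we have $\Lambda(\beta)>\Lambda(0)$.
4. For the AoC channel, $S_m=-\sum_{j=0}^{m-1}\ln\big(1-\vartheta(1+j\tau_D)\big)$.

*Proof:* See Appendix A for both results. ∎

### B. Stability With Feedback

**Theorem 1.** Under Assumption 1 and regular feedback, the following are equivalent.

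- (a) The system is stabilizable.
- (b) Either $2a_1<E^*$, or some $(r,E)\in\mathcal R$ satisfies
$$
\sum_{i=1}^d\Big(a_i-\frac E2\Big)^+<r. \tag{2}
$$
- (c) $H(s)<\Lambda(s/2)$ for every real $s\in[1,d]$.

If (c) fails, then $\mathbb E\|\tilde x[k]\|^2\to\infty$ for every policy and every set $\mathcal T$.

*Proof:* See Appendices B and C. ∎

The stabilizing scheme repeats a single timing code. It uses one bit of feedback per codeword, namely whether any packet arrived.

**Corollary 1.** For any $\sigma$ and $\mathcal T$, a stabilizing age-based policy exists if and only if $2\ln\rho(A)<E^*$. For the AoC channel, this means that

$$
\rho(A)^{2(m+\delta_R)}\prod_{j=0}^{m-1}\big(1-\vartheta(1+j\tau_D)\big)<1\quad\text{for some } m\ge1. \tag{3}
$$

If the schedule is hidden, no other policy does better.

*Proof:* For a hidden schedule, (c) at $s=1$ reads $2a_1<E^*$. The receiver can recompute an age-based schedule from the outcomes and the seed, so the labels add nothing and the same necessary condition applies. Conversely, if $2a_1<E^*$, the scheme without feedback in Appendix B uses a periodic schedule. ∎

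*Remark:* It is claimed in [1, Lemma 3] that $\rho^2(A)(1-\theta_{\max})<1$ suffices, where $\theta_{\max}$ is the best reliability of the channel. That condition ignores the growth of the error during downtime, and it does not imply (3). Section IV gives a counterexample.

### C. Stability Without Feedback

**Theorem 2.** Under Assumption 1 and sparse feedback, the following hold.

1. The system is stabilizable, without using any feedback, if $2a_1<E^*$ or if some $(r,E)\in\mathcal R$ satisfies
$$
\sum_{i:\ 2a_i\ge E}a_i<r. \tag{4}
$$
2. If the system is stabilizable, then some $(r,E)\in\mathcal R$ satisfies
$$
\sum_{i:\ 2a_i> E}a_i\le r. \tag{5}
$$

*Proof:* See Appendices B and D. ∎

The two parts differ only on the boundary. Suppose that (5) holds, and multiply all the $a_i$ by any $\kappa\in(0,1)$. If the sum in (5) is empty, then $2\kappa a_1<E\le E^*$. Otherwise $r>0$, and the sum in (4) for the scaled exponents is at most $\kappa r<r$. In both cases part 1 applies.

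The reason for the all-or-nothing cost is that, without feedback, the sensor does not know when an outage began. For a mode with $2a_i>E$, the labels must therefore extend the receiver's knowledge from *every* starting time. These extensions can be chained, so the labels alone must describe the whole mode.

### D. The Value of Visibility and Feedback

Setting $d=1$ in the two theorems gives the critical values explicitly.

**Corollary 2.** Suppose that $A$ has one unstable eigenvalue. The critical value of $\ln\rho(A)$ is $\Lambda(1/2)$ with regular feedback and $\max\{E^*/2,\Lambda(0)\}$ with sparse feedback.

This is informative even without wear. For a constant success probability $\theta$ and visible attempts, $Z_n(\beta)=(1+(1-\theta)^{-\beta})^n$. The classical critical radius $(1-\theta)^{-1/2}$ then becomes

$$
1+\frac1{\sqrt{1-\theta}}\quad\text{with acknowledgments},\qquad \max\Big\{2,\frac1{\sqrt{1-\theta}}\Big\}\quad\text{without them}.
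$$

**Corollary 3.** If a system with exponents $a_i$ is stabilizable with regular feedback, then every system with exponents $a_i/2$ is stabilizable over the same channel without feedback. The constant $1/2$ cannot be increased, even for scalar systems over AoC channels with visible renewals.

*Proof:* Apply Theorem 1(b). The case $2a_1<E^*$ is immediate. Otherwise, note that $a_i\ge E$ implies $a_i/2\le a_i-E/2$. Hence (2) implies (4) for the halved exponents.

For sharpness, write $\delta=\delta_R$, and take $\vartheta(1)=1-\delta^{-2}$ and $\vartheta(\tau)=0$ for $\tau>1$. Then $S_m=2\ln\delta$ for $m\ge1$, so $E^*/2=(\ln\delta)/(\delta+1)$. At $\Lambda=\chi(\ln\delta)/\delta$ with $\chi>0$ fixed, the left side of (1) is asymptotic to $\delta^{1+2\beta-\chi}/(\chi\ln\delta)$ as $\delta\to\infty$. Therefore

$$
\Lambda(\beta)\sim(1+2\beta)\frac{\ln\delta}{\delta},
$$

and the ratio of the two critical values in Corollary 2 tends to $2$. ∎

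The value $\Lambda(0)$ does not depend on the wear law, so with visible renewals it is always asymptotic to $(\ln\delta_R)/\delta_R$. If $S_m$ is bounded, as for a reliability that decays exponentially to zero, then $E^*=O(1/\delta_R)$. Visible renewals then multiply the critical exponent by a factor of order at least $\ln\delta_R$, even without feedback.

## IV. Numerical Example

We take the parameters of [1, Sec. IV] with decay rate $0.05$. The eigenvalues of $A$ are $1.1$ and $0.8$, and

$$
\vartheta(\tau)=0.99\,e^{-0.05\tau},\qquad \tau_D=15,\qquad \delta_R=30 .
$$

Proposition 1 gives $S_1,\dots,S_4\approx2.842,\ 3.431,\ 3.667,\ 3.771$, and $S_m$ increases to about $3.862$. The best fixed cycle has three transmissions, with $E^*\approx0.1111$. Evaluating (1) and Corollary 2 yields the following critical radii for one unstable eigenvalue.

| Policy and visibility | Feedback | Critical $\rho(A)$ |
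|---|---|---|
| Age-based, or hidden schedule | any | 1.057 |
| Any policy, visible renewals | sparse or none | 1.088 |
| Any policy, visible renewals | regular | 1.137 |

The position of $\rho(A)=1.1$ can be checked by hand.

- We have $E^*\le3.9/31<2\ln1.1$. Every age-based policy thus has infinite average cost, although $\rho^2(A)(1-\theta_{\max})=0.0121$. Costs computed with truncated ages, or from a finite simulation, are finite regardless.
- At $\beta=0$ and $\Lambda=\ln1.1$, the left side of (1) is $11\cdot1.1^{-30}<1$. Visible renewals do not suffice without feedback.
- At $\beta=1/2$, it exceeds $40\cdot1.1^{-30}>1$, because $e^{S_m/2}>4$ for $m\ge1$. Visible renewals and acknowledgments together stabilize the system.

## V. Conclusions

When maintenance is observable, its timing is a communication resource. For ideal packets, perfect renewals, and noiseless labels, one convex region determines the stability limit of vector systems. The limit is exact with regular feedback and exact up to its boundary with sparse feedback. Feedback lets timing and packets share a mode, which they cannot do without it. We have not treated noisy labels, lossy acknowledgments, or the minimum cost inside the stable region.

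## Appendix A: Proofs of Lemma 1 and Proposition 1

Cutting a word splits at most one run, so Assumption 1 gives $S(uu')\le S(u)+S(u')$. Hence $\bar S$ is subadditive, and $\bar S(z)\le n\bar c$ on $\mathcal Z_n$, where $\bar c=-\ln(1-\theta(\emptyset))$. It follows that $Z_{n+n'}\le Z_nZ_{n'}$. By Fekete's lemma, $\Lambda$ exists and $Z_n\ge e^{n\Lambda}$.

Let $n\ge\delta_R$. A word $u\in\mathcal U_n$ begins with the last $i$ slots of a renewal and ends with the first $j$ slots of one, for some $0\le i,j<\delta_R$, with complete actions in between. Its *completion* is

$$
\mathtt 2^{\delta_R}\,\mathtt 0^{i}\,\mathtt 2^{\delta_R-i}\ u\ \mathtt 2^{\delta_R-j}\,\mathtt 0^{j}.
$$

This is a schedule of length $n+3\delta_R$ that begins with a renewal and has exposure $S(u)$. Words with distinct labels have completions with distinct labels. Exposures add when schedules that begin with a renewal are concatenated.

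*Lemma 1, part 1.* Complete one maximizing word for each $z\in\mathcal Z_n$. Concatenating $i$ of these completions shows that $Z_{i(n+3\delta_R)}\ge Z_n^i$. Now let $i\to\infty$.

*Lemma 1, parts 2 and 3.* Let $\mathcal C$ be the closure of the set of $(r,E)\in\mathbb R_+^2$ for which some timing code has rate at least $r$ and exponent at least $E$. Concatenating codes shows that $\mathcal C$ is convex. Repeating a code gives $Z_{iN}(\beta)\ge e^{iN(r+\beta E)}$, so $\mathcal C\subseteq\mathcal R$, and both sets are compact.

Sort the words of $\mathcal Z_n$ by $\lfloor\bar S(z)\rfloor$. Some class, with $M$ words and common value $S_0'$, satisfies

$$
Me^{\beta S_0'}\ge e^{-\beta}Z_n(\beta)/(1+n\bar c).
$$

Completing its words and letting $n\to\infty$ gives $\max_{\mathcal C}(r+\beta E)=\Lambda(\beta)$.

The set $\mathcal C$ is closed under decreasing coordinates within $\mathbb R_+^2$. A point of $\mathbb R_+^2\setminus\mathcal C$ is therefore strictly separated from $\mathcal C$ by a linear form with nonnegative coefficients. After a small perturbation, this form is a positive multiple of $r+\beta E$. Hence $\mathcal C=\mathcal R$. Finally, repeating a code many times and appending a fixed number of idle slots changes its rate and exponent arbitrarily little.

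*Proposition 1, part 1.* A *cycle* is a word $\mathtt 2^{\delta_R}u$ with $u\in\{0,1\}^m$ and $m\ge0$. Repeating one cycle gives $\Lambda(\beta)\ge\beta E^*$. Every completion is a concatenation of cycles, so $S(u)\le(n+3\delta_R)E^*$ on $\mathcal U_n$. This gives the upper bound. For a hidden schedule, $\Lambda(0)=0$.

*Part 2.* Let $B_m$ be the stated coefficient of $e^{-(m+\delta_R)\Lambda}$, and put $F(t)=\sum_mB_mt^{m+\delta_R}$. The sequence $B_m$ is submultiplicative. Thus $B_m\ge t_0^{-m}$, where $t_0$ is the radius of convergence of $F$, and $F(t)=1$ has a unique positive root.

Let $Y_n$ be the part of the sum $Z_n(\beta)$ that comes from labels of concatenations of cycles. These labels can be parsed uniquely, so $\sum_nY_nt^n=1/(1-F(t))$. Completion gives $Y_n\le Z_n\le Y_{n+3\delta_R}$. The root is therefore $e^{-\Lambda(\beta)}$.

*Part 3.* For constant $\sigma$, use $E^*>0$. If $\sigma(2)\notin\{\sigma(0),\sigma(1)\}$, use part 2, in which $B_1$ increases strictly with $\beta$. In the remaining case, $\sigma$ takes two values and $\sigma(0)\ne\sigma(1)$, so $\Lambda(0)=\ln2$. Realize one label word of length $\delta_R+1$ by $\mathtt 2^{\delta_R}\mathtt 1$, and all the others without renewals. In a concatenation, each use of the first word contributes exposure at least $\bar c$. Hence

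$$
(\delta_R+1)\Lambda(\beta)\ge\ln\big(2^{\delta_R+1}-1+e^{\beta\bar c}\big)>(\delta_R+1)\ln 2 .
$$

*Part 4.* The $(j+1)$th transmission after a renewal occurs at an age of at least $1+j\tau_D$, with equality if the sensor never idles. ∎

## Appendix B: Proofs of Sufficiency in Theorems 1 and 2

Following the idea of [16], define $\Phi(X,L)=L^2+\|X\|^4/L^2$ for $L>0$. This function is homogeneous of degree two, and $\Phi(X,L)\ge2\|X\|^2$.

**Lemma 2.** There is a constant $c_0$ with the following property. For all integers $m,M\ge1$, there is a list of at most $M$ pairs $(q,\kappa)\in\mathbb R^m\times(0,\infty)$ such that every $X\in\mathbb R^m$ has a listed pair with

$$
\Phi(X-q,\kappa)\le c_0M^{-2/m}\,\Phi(X,1).
$$

*Proof:* If $M<9^m$, use the single pair $(0,1)$. Otherwise let $\nu\ge1$ be the largest power of two with $(9\nu)^m\le M$, so that $\nu>M^{1/m}/18$.

For each $i\ge0$ with $2^i\le\nu$, cover the ball of radius $2^i$ by at most $(3\nu/2^i)^m$ balls of radius $\kappa_i=4^i/\nu$. List their centers, each paired with $\kappa_i$, and add the pair $(0,\nu)$. The list has at most $2(3\nu)^m+1\le M$ entries.

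If $\|X\|\le\nu$, take the smallest $i\ge0$ with $\|X\|\le2^i$. A ball of that cover containing $X$ gives $\Phi(X-q,\kappa_i)\le2\kappa_i^2\le32\nu^{-2}\Phi(X,1)$. If $\|X\|>\nu$, then $\Phi(X,\nu)\le2\nu^{-2}\Phi(X,1)$. Thus $c_0=32\cdot18^2$ works. ∎

**The common scheme.** The sensor runs a stable linear observer $\hat x[k+1]=A\hat x[k]+\xi[k]$ with $\hat x[0]=0$, where $\xi[k]$ is the measurement correction. Both $x[k]-\hat x[k]$ and $\xi[k]$ have bounded fourth moments, so it suffices to track $\hat x$.

For each distinct value $b$ among $a_1,\dots,a_l$, let $V_b$ be the real invariant subspace of the eigenvalues with $a_i=b$. Let $d_b$ be its dimension and $\Pi_b$ its spectral projection. Time is divided into blocks of length $N$, the length of a timing code with $M$ words. Put $\alpha_b=\max\{1,\|A^N|_{V_b}\|\}$, which is $O(N^le^{Nb})$. Choose integers $M_b\ge1$ with $\prod_bM_b\le M$.

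At the start of block $i$, both ends hold a center $\mu_b\in V_b$ and a scale $L_b\ge1$, initially $0$ and $1$. Let $X_b=\Pi_b\hat x[iN]-\mu_b$ and $\Phi_b[i]=\Phi(X_b,L_b)$. The sensor applies Lemma 2 to $X_b/L_b$ with $M_b$ pairs and plays the codeword that indexes the selected pairs. Every packet in the block carries $\hat x[iN]$. The receiver reads the pairs from the labels, and both ends update

$$
\mu_b\leftarrow A^N(\mu_b+L_bq),\qquad L_b\leftarrow\max\{1,\alpha_bL_b\kappa\}. \tag{6}
$$

The new error is $A^N(X_b-L_bq)+\Xi_b$, where the accumulated correction $\Xi_b$ has a fourth moment bounded uniformly in $i$. Using $\|X+Y\|^4\le8\|X\|^4+8\|Y\|^4$, we obtain

$$
\Phi_b[i+1]\le8c_0\,\alpha_b^2M_b^{-2/d_b}\,\Phi_b[i]+1+8\|\Xi_b\|^4. \tag{7}
$$

Within block $i$, the receiver outputs $x^{\mathrm e}[iN+k]=A^k\sum_b\mu_b$. The mean-square error is bounded in time whenever each $\mathbb E\|X_b\|^2$ is bounded in $i$. In both arguments below, if $2a_1<E^*$ we take $(r,E)=(0,E^*)$.

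**Theorem 1, (b) ⇒ (a).** Choose $\varepsilon>0$ such that

$$
\sum_bd_b(b-E/2+\varepsilon)^+\le(r-\varepsilon)^+ .
$$

Take a code from Lemma 1 whose words end with $g$ idle slots, and set $M_b=\lfloor\exp(Nd_b(b-E/2+\varepsilon)^+)\rfloor$.

By the end of each block, the sensor knows whether a packet arrived. If one did, both ends replace (6) by $\mu_b\leftarrow A^N\Pi_b\hat x[iN]$ and $L_b\leftarrow1$. This removes the first term of (7). Given the past and the codeword, no packet arrives with probability at most $e^{-N(E-\varepsilon)}$. Therefore

$$
\mathbb E\Phi_b[i+1]\le32c_0\,\alpha_b^2e^{-2Nb}e^{-N\varepsilon}\,\mathbb E\Phi_b[i]+1+8\,\mathbb E\|\Xi_b\|^4 .
$$

For large $N$ the coefficient is below $1/2$, so $\mathbb E\Phi_b[i]$ is bounded.

**Theorem 2, part 1.** Call $V_b$ *fast* if $2b\ge E$ and *slow* otherwise. Choose $\varepsilon>0$ such that $\sum_{\text{fast}}d_b(b+\varepsilon)\le(r-\varepsilon)^+$ and $2b<E-\varepsilon$ for every slow $V_b$. Take a code from Lemma 1.

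On the fast subspaces, use (6) with $M_b=\lfloor e^{Nd_b(b+\varepsilon)}\rfloor$ and ignore all packets. This needs no feedback, and the coefficient in (7) is below $1/2$ for large $N$.

On a slow subspace, only the receiver keeps a center. It uses $\mu_b=A^{jN}\Pi_b\hat x[(i-j)N]$, where block $i-j$ is the last earlier block that delivered a packet. If there is none, it takes $j=i$. The schedule is a function of the measurements alone. Conditionally on all measurements, a given value of $j\ge1$ thus has probability at most $e^{-(j-1)N(E-\varepsilon)}$. Hence, for a constant $c$ independent of $i$,

$$
\mathbb E\|X_b\|^2\le c\sum_{j\ge1}j^{2l+2}\,e^{2jNb}\,e^{-(j-1)N(E-\varepsilon)}<\infty .
$$

If there is no fast subspace, one codeword is repeated and the schedule is periodic. ∎

## Appendix C: Completion of the Proof of Theorem 1

Let $\mathcal F_t$ be generated by the seed, $x[0]$, the whole sequence $v$, and $w[k],\eta[k]$ for $k<t$. By causality, $w[t],w[t+1],\dots$ are independent of $\mathcal F_t$. For $1\le j\le d$ with $a_j>a_{j+1}$, let $\Pi^{(j)}$ be the spectral projection onto the invariant subspace of $\lambda_1,\dots,\lambda_j$.

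**Lemma 3.** There is a constant $c_1\ge1$, depending only on $A$ and $Q$, with the following property. For all $n\ge l$, all $\varrho>0$, and every $\mathcal F_t$-measurable vector $f$,

$$
\Pr\big[\|x[t+n]-f\|\le\varrho\mid\mathcal F_t\big]\le c_1\varrho^se^{-nH(s)},\qquad s\in[1,d], \tag{8}
$$

$$
\Pr\big[\|\Pi^{(j)}x[t+n]-f\|\le\varrho\mid\mathcal F_t\big]\le c_1\varrho^je^{-nH(j)}. \tag{9}
$$

*Proof:* Given $\mathcal F_t$, the state $x[t+n]$ is Gaussian with covariance $\Gamma_n=\sum_{k<n}A^kQ(A^k)^\top$. Controllability gives $\Gamma_n\succeq cA^{n-l}(A^{n-l})^\top$ for some $c>0$.

By Weyl's inequality [21, Thm. 3.3.2], the product of the $j$ largest singular values of a matrix is at least the product of its $j$ largest eigenvalue moduli. So the $j$ largest eigenvalues of $\Gamma_n$ have product at least a constant times $e^{2nH(j)}$. Projecting on their eigenvectors and bounding the Gaussian density proves (8) for integer $s$. A weighted geometric mean of two consecutive bounds proves it for real $s$.

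For (9), the covariance of $\Pi^{(j)}x[t+n]$ on the range of $\Pi^{(j)}$ has determinant at least a constant times $e^{2nH(j)}$. This holds because the restriction of $A$ to that range has determinant of modulus $e^{H(j)}$. ∎

Let $O_{t,n}$ be the event that no packet arrives in slots $t,\dots,t+n-1$. For $z\in\mathcal Z_n$, let $f_{t,n}(z)$ be the estimate of $x[t+n]$ that the receiver would output if it saw the labels $z$ and no packet in these slots. For each fixed $z$, this vector is $\mathcal F_t$-measurable.

Let $\tilde z$ be the label word that the sensor would produce in these slots if all their outcomes were losses. It equals the actual label word on $O_{t,n}$. If these slots contain no feedback slot, it always equals the actual label word.

**Lemma 4.** For every policy,

$$
\mathbb E\big[\|\tilde x[t+n]\|^2\mathbf 1_{O_{t,n}}\mid\mathcal F_t\big]\ge\mathbb E\big[e^{-\bar S(\tilde z)}\|x[t+n]-f_{t,n}(\tilde z)\|^2\mid\mathcal F_t\big].
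$$

*Proof:* Condition on $\mathcal F_t$ and on all of $w$. This fixes $x[t+n]$, the actions $\tilde u$ along the path of losses, and $\tilde z=\sigma(\tilde u)$. By Assumption 1, that path has probability at least $e^{-S(\tilde u)}\ge e^{-\bar S(\tilde z)}$. On it, the estimate is $f_{t,n}(\tilde z)$. ∎

**(a) ⇒ (c), for any $\mathcal T$.** Suppose that $H(s)\ge\Lambda(s/2)$ for some $s\in[1,d]$, and let $n\ge n_0=\max\{l,\delta_R\}$. A union bound, (8), and Lemma 1 give

$$
\Pr\Big[\min_{z}e^{-\bar S(z)/2}\|x[t+n]-f_{t,n}(z)\|\le\varrho\ \Big|\ \mathcal F_t\Big]\le c_1\varrho^se^{-nH(s)}Z_n(s/2)\le c_1e^{3\delta_R\Lambda(s/2)}\varrho^s .
$$

Choose $\varrho$ so that the right side equals $1/2$. By Lemma 4,

$$
\mathbb E\big[\|\tilde x[t+n]\|^2\mathbf 1_{O_{t,n}}\mid\mathcal F_t\big]\ge c_2:=\varrho^2/2
$$

for all $t$ and all $n\ge n_0$. Splitting according to the last delivery before time $T$ yields

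$$
\mathbb E\|\tilde x[T]\|^2\ge c_2\sum_{t=1}^{T-n_0}\Pr\big[\eta[t-1]=1\big].
$$

If this series diverges, the mean-square error tends to infinity.

Otherwise, fix $t$ such that the probability of any delivery from slot $t$ onward is at most $1/4$. For every $\varrho>0$, (8) gives

$$
\Pr\big[\|\tilde x[t+n]\|\le\varrho\big]\le\tfrac14+c_1\varrho^se^{-nH(s)}Z_n(0).
$$

The last term vanishes as $n\to\infty$, since $H(s)\ge\Lambda(s/2)>\Lambda(0)$ by Proposition 1. As $\varrho$ is arbitrary, the mean-square error again tends to infinity.

**(c) ⇒ (b).** The function $r+sE/2-H(s)$ is continuous, affine in $(r,E)\in\mathcal R$, and convex in $s\in[1,d]$. Both domains are compact and convex. By the minimax theorem [22], the minimum over $s$ and the maximum over $\mathcal R$ can be exchanged.

By Lemma 1 and (c), their common value is positive. So a single pair $(r,E)\in\mathcal R$ satisfies $H(s)<r+sE/2$ for all $s\in[1,d]$. If $2a_1<E$, then $2a_1<E^*$. Otherwise, take $s$ to be the number of $i\le d$ with $2a_i\ge E$, which gives (2). ∎

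## Appendix D: Proof of Necessity in Theorem 2

It suffices to show that $(H(j),2a_{j+1})\in\mathcal R$ for some $j\in\{0,\dots,d\}$, since this pair satisfies (5). Suppose that there is no such $j$. Then there are numbers $\beta_j\ge0$ and $\Delta>0$ with

$$
\Lambda(\beta_j)\le H(j)+2\beta_ja_{j+1}-\Delta,\qquad j=0,\dots,d. \tag{10}
$$

Suppose also that some policy achieves $\sum_{k\le T}\mathbb E\|\tilde x[k]\|^2\le BT$ for all large $T$. We derive a contradiction.

Fix, in this order, $\varepsilon>0$ and integers $J\ge2$, $K\ge J$, and $I$ such that

$$
2\varepsilon\max_j\beta_j\le\frac\Delta4,\qquad J\varepsilon\ge2a_1+2,\qquad \frac{K\Delta}2\ge JH(d)+1,\qquad \frac{K\bar c^{\,2}}{I\varepsilon^2}\le\frac14 .
$$

Next take $m_0\ge n_0$ such that $3\delta_R\max_j\Lambda(\beta_j)/m_0\le\Delta/4$, and such that the estimates below that require large $m$ hold for all $m\ge m_0$. Put $m_i=m_0K^i$. Finally, let $T$ be a large multiple of $m_I$.

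**Step 1: A scale on which the exposure is nearly constant.** Partition $[0,T)$ into intervals of length $m_0$. On an interval with label word $z$, set $\gamma_0=\bar S(z)/m_0\in[0,\bar c]$. Let $\gamma_i$ be the step function obtained by averaging $\gamma_0$ over aligned intervals of length $m_i$.

Write $\|\cdot\|_T$ for the root-mean-square norm on $[0,T)$. The differences $\gamma_i-\gamma_{i+1}$ are orthogonal, and

$$
\sum_{i<I}\|\gamma_i-\gamma_{i+1}\|_T^2=\|\gamma_0\|_T^2-\|\gamma_I\|_T^2\le\bar c^{\,2}.
$$

Hence some deterministic $i<I$ satisfies $\mathbb E\|\gamma_i-\gamma_{i+1}\|_T^2\le\bar c^{\,2}/I$.

Put $m=m_i$, $n=Jm$, and $N=Km$. Call the aligned intervals of length $m$ *cells*, and those of length $N$ *frames*. A frame is *flat* if $|\gamma_i-\gamma_{i+1}|\le\varepsilon$ throughout it. On a frame that is not flat, the mean square of this difference exceeds $\varepsilon^2/K$. The expected fraction of such frames is therefore at most $1/4$.

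**Step 2: A frame on which the outage estimates are accurate.** Since $\mathcal T$ has density zero, for large $T$ at most $1/8$ of the frames contain a feedback slot.

In any other frame, a *window* is a union $[t,t+n)$ of $J$ consecutive cells. There are $K-J+1$ windows in the frame. Let $z_t$ be the actual label word of the window. Call the window *accurate* if

$$
\|x[t+n]-f_{t,n}(z_t)\|^2\le e^{\bar S(z_t)+m} \tag{11}
$$

and, for every $j$ for which $\Pi^{(j)}$ is defined,

$$
\Big\|\sum_{k=1}^{n-m}A^{-k}\Pi^{(j)}w[t+m+k-1]\Big\|\le m. \tag{12}
$$

Negative powers of $A$ are taken on the range of $\Pi^{(j)}$. Note that (11) concerns the outage estimate whether or not an outage occurs.

The window has no feedback slot, so $\tilde z=z_t$ in Lemma 4. By Markov's inequality, (11) fails with probability at most $e^{-m}\mathbb E\|\tilde x[t+n]\|^2$. The sums in (12) have bounded second moments because $a_j>0$, so (12) fails with probability $O(m^{-2})$.

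The windows have distinct end times. The expected fraction of frames with an inaccurate window is thus at most $BKme^{-m}+O(Km^{-2})$, which is below $1/8$ for large $m$.

Adding the three fractions, we find a fixed frame without feedback slots for which

$$
\Pr[\text{the frame is flat and all its windows are accurate}]\ge\tfrac12. \tag{13}
$$

**Step 3: Counting label words.** The average of $\gamma_0$ over this frame is a function $\bar E(z)$ of its label word $z\in\mathcal Z_N$. Let $\mathcal W_j$ be the set of $z$ for which exactly $j$ of the numbers $2a_1,\dots,2a_d$ are at least $\bar E(z)+2\varepsilon$.

For $z\in\mathcal W_j$ we have $\bar E(z)>2a_{j+1}-2\varepsilon$. This also holds for $j=d$, because $a_{d+1}=0$. By Lemma 1 and (10),

$$
|\mathcal W_j|\le e^{-\beta_jN(2a_{j+1}-2\varepsilon)}\,Z_{m_0}(\beta_j)^{N/m_0}\le e^{N(H(j)-\Delta/2)}. \tag{14}
$$

In particular, $\mathcal W_0$ is empty. If $j\ge1$ and $\mathcal W_j$ is nonempty, then $a_j>a_{j+1}$, so $\Pi^{(j)}$ is defined.

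**Step 4: Chaining.** Suppose that the event in (13) occurs and that the label word lies in $\mathcal W_j$. By subadditivity and flatness, every window satisfies

$$
\bar S(z_t)\le n(\bar E(z)+\varepsilon)\le n(2a_j-\varepsilon).
$$

Since $\|A^{-(n-m)}\Pi^{(j)}\|=O(n^le^{-(n-m)a_j})$, (11) and the choice of $J$ give, for large $m$,

$$
\big\|A^{-(n-m)}\Pi^{(j)}\big(x[t+n]-f_{t,n}(z_t)\big)\big\|\le O(n^l)\,e^{m(a_j+1/2-J\varepsilon/2)}\le1 .
$$

The vector $A^{-(n-m)}\Pi^{(j)}x[t+n]$ equals $\Pi^{(j)}x[t+m]$ plus the sum in (12). Hence every window satisfies

$$
\big\|\Pi^{(j)}x[t+m]-A^{-(n-m)}\Pi^{(j)}f_{t,n}(z_t)\big\|\le m+1. \tag{15}
$$

Now fix a *deterministic* word $z\in\mathcal W_j$, and let $G_t(z)$ be the event (15) with $z_t$ read from $z$. This event belongs to $\mathcal F_{t+m}$. By (9),

$$
\Pr[G_t(z)\mid\mathcal F_t]\le c_1(m+1)^de^{-mH(j)} .
$$

The $K-J+1$ windows start $m$ slots apart, so these bounds multiply under successive conditioning. Summing over $j$ and $z$ with (14), the probability in (13) is at most

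$$
\sum_{j=1}^de^{Km(H(j)-\Delta/2)}\Big(c_1(m+1)^de^{-mH(j)}\Big)^{K-J+1}\le d\,\big(c_1(m+1)^d\big)^Ke^{-m},
$$

by the choice of $K$. The right side is below $1/2$ for large $m$, which contradicts (13). ∎
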